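# Mean-field singular control under nonregular mixed constraints: Inward conditions, phase measures and stochastic maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a stochastic maximum principle (SMP) for nonlinear mean-field control (MFC) problems with singular controls, under almost sure state-control-law constraints that need not be regular in the control. The data are continuously differentiable with suitable bounds, and the action set is convex. We impose one of two inward conditions: either the singular control has a state-independent inward direction, or it can push in every direction and an inward field of $p$-integrable variation exists along the optimal path. Each multiplier is the sum of a density and a random measure on one-sided times and actions. We also obtain a global minimum condition over the strictly feasible actions that preserve the volatility. An explicit example shows that the SMP with square-integrable multipliers stated by Bo, Wang and Yu fails. For homogeneous linear state constraints with a strictly feasible point and a constant gain matrix, the first inward condition is necessary and sufficient for our SMP to hold for all data.

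## 1 Introduction

In an MFC problem, a planner steers a McKean–Vlasov equation and the cost depends on the law of the state. The SMP for regular controls is well understood, see [7]. For singular controls, we refer to [2, 6, 16] for maximum principles in single-agent models and to [21] for convex duality. Mean-field singular control is treated by dynamic programming in [11] and through potential games in [1].

Constraints on expectations or on the law lead to deterministic measures as multipliers, see [8, 13, 17]. Almost sure constraints are harder. The linearized state is unbounded, so a small perturbation of the control may violate the constraint on a rare event. Particular classes are solved in [9, 20] by probabilistic representations of the value. In convex stochastic programming, integrable multipliers are obtained from recourse conditions, see [14, 22].

The closest work is that of Bo, Wang and Yu [5], which builds on [4]. They combine singular controls with almost sure constraints $\phi^i(t,X_t,\mathcal L(X_t),\alpha_t)\ge0$. Their Theorem 4.2 asserts a Fritz–John (FJ) type SMP with multipliers in $L^2(dt\times d\mathbb P)$ and no constraint qualification. Example 5.4 below shows that this assertion is false. The positive cone of $L^2$ has empty interior, and the weak limit of normalized multipliers taken in [4, Theorem 2.6] can vanish.

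The constraints in [5] may be *nonregular*, meaning that $\nabla_u\phi^i$ can degenerate where $\phi^i=0$. Such points are called *phase points*. In deterministic control they are the subject of the theory of Dubovitskii and Milyutin, for which we refer to Dmitruk and Osmolovskii [12] and to [3]. There the adjoint equation contains a measure carried by the phase points in the closure in measure of the optimal control. We know of no counterpart for nonlinear diffusions, even without mean-field terms. The goal of this paper is to prove one for the model of [5].

Our first contribution is the SMP in Theorem 4.3. It holds under the smoothness conditions of Assumption 1 and one of the two inward conditions of Assumption 2. The singular control compensates for the degeneracy of $\nabla_u\phi^i$, so that regular, nonregular, pure state and pure law constraints are covered together. The dependence on the law needs no smallness or monotonicity. The volatility may be controlled, and the filtration need not be Brownian. The multipliers are countably additive and have square-integrable total mass. They also satisfy a global minimum condition over the strictly feasible actions that preserve the volatility, which has no analogue in [5].

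Our second contribution is to show that this form of the principle is needed. In Example 5.4 the density is not square integrable and the measure cannot vanish. In Example 5.5 the measure must charge two different actions at the same time. For constraints $Ax\ge0$ with a strictly feasible point and a constant gain matrix, Theorem 5.6 shows that the SMP holds for all data exactly when the first inward condition holds.

Our third contribution concerns the resulting forward-backward system. It is of Karush–Kuhn–Tucker (KKT) type if the inward inequality persists when the derivative in the law is included (Theorem 5.1). The KKT system is sufficient for optimality in convex problems with a compact action set (Theorem 5.3).

The main step is Lemma 3.4, which restores exact feasibility with the law in the constraints frozen. It lets us replace the positive cone by a larger cone with interior points. The lemma is in the spirit of the neighbouring feasible trajectories of Soner [23], and it plays the role of recourse in [22]. Enlarging a cone before separating is an idea of Henig [15]. We also use the diffuse perturbations of [19], the Yosida–Hewitt decomposition [24], and a measure-valued version of the representation of functionals on càdlàg processes in [10, Chapter VII].

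Section 2 states the problem and the assumptions. Section 3 constructs feasible variations, and Section 4 proves the SMP. Section 5 treats the KKT form, sufficiency and sharpness. Three auxiliary lemmas are proved in the Appendix.

**Notations.**

| Symbol | Meaning |
|---|---|
| $\mathcal P_2(\mathbb R^n)$, $\mathcal W_2$ | Wasserstein space of order two and its metric |
| $\bar\mu$, $M_2(\mu)$ | Mean and second moment of $\mu$ |
| $\partial_\mu$ | Lions derivative |
| $\mathbb E'$ | Expectation over an independent copy, whose variables are primed |
| $\operatorname{Var}(\Gamma)$ | Total variation on $[0,T]$, with $\Gamma_{0-}=0$ |
| a.e. | $dt\times d\mathbb P$-almost everywhere, unless another measure is named |

## 2 Problem Formulation

### 2.1 The constrained MFC problem

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry an $r$-dimensional $\mathbb F$-Brownian motion $W$. Fix $p\ge2$, $\xi\in L^p(\mathcal F_0;\mathbb R^n)$ and a nonempty closed convex set $U\subset\mathbb R^l$.

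A *control* is a pair $z=(\alpha,\zeta)$. The process $\alpha$ is progressive and $U$-valued, with $\mathbb E\int_0^T|\alpha_t|^pdt<\infty$. The process $\zeta$ is adapted, càdlàg and $\mathbb R^k$-valued, with nondecreasing components, $\zeta_{0-}=0$ and $\zeta_T\in L^p$. With $\mu_t=\mathcal L(X_t)$, the state is
$$X_t=\xi+\int_0^tb(s,X_s,\mu_s,\alpha_s)ds+\int_0^t\sigma(s,X_s,\mu_s,\alpha_s)dW_s+\int_{[0,t]}G(s)d\zeta_s.\tag{2.1}$$
A control is *admissible* if
$$\phi^i(t,X_t,\mu_t,\alpha_t)\ge0\quad\text{a.e.},\qquad i\in I:=\{1,\dots,d\}.\tag{2.2}$$
The problem is to minimize, over admissible controls,
$$J(z)=\mathbb E\Big[\int_0^Tf(t,X_t,\mu_t,\alpha_t)dt+\int_{[0,T]}c(t)\cdot d\zeta_t+g(X_T,\mu_T)\Big].\tag{2.3}$$

Let $I_0\subset I$ index the constraints that depend on $(x,u)$, and let $I_u\subset I_0$ index those that depend on $u$. We fix an admissible control $\hat z=(\hat\alpha,\hat\zeta)$ with state $\hat X$ and laws $\hat\mu_t$. For a coefficient $\psi$ we write $\hat\psi_t=\psi(t,\hat X_t,\hat\mu_t,\hat\alpha_t)$, and similarly for its derivatives. We set
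$$D\psi[V,\beta]_t=\nabla_x\hat\psi_tV_t+\mathbb E'\big[\partial_\mu\hat\psi_t(\hat X'_t)V'_t\big]+\nabla_u\hat\psi_t\beta_t.$$

### 2.2 Standing assumptions

**Assumption 1.** There is $M>0$ such that the following hold for $u\in U$.

- **(A1)** Each $\psi\in\{b,\sigma,f,g,\phi^i\}$ is Borel. For fixed $t$, its lift $(x,\vartheta,u)\mapsto\psi(t,x,\mathcal L(\vartheta),u)$, $\vartheta\in L^2$, is continuously Fréchet differentiable, and $\partial_\mu\psi$ has a Borel version.
- **(A2)** Put $|D\psi|=|\nabla_x\psi|+|\nabla_u\psi|+\|\partial_\mu\psi\|_{L^2(\mu)}$ and $\varpi=1+|x|+|u|+M_2(\mu)^{1/2}$. Then
$$|Db|+|D\sigma|\le M,\qquad |b|+|\sigma|+|Df|+|Dg|\le M\varpi,\qquad |f|\le M\varpi^2.$$
- **(A3)** Each $\phi^i$ is continuous. The functions $\nabla_x\phi^i$, $\nabla_u\phi^i$, $\partial_\mu\phi^i$ are bounded by $M$ and uniformly continuous in all their arguments.
- **(A4)** $G:[0,T]\to\mathbb R^{n\times k}$ and $c:[0,T]\to\mathbb R^k$ are continuous.

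Compared with [5], we ask in addition for bounded $\nabla_ub$, $\nabla_u\sigma$ and $\partial_\mu\phi^i$, and for the continuity in (A3). We do not require $G$ to be injective or Lipschitz, and $c$ may have any sign.

**Definition 2.1.** A pair $(\gamma,v)\in\mathbb R^n\times U$ is *$\delta$-inward* at $(t,x,u)$ if $|\gamma|\le1$, $|v-u|<1$ and, at the point $(t,x,\hat\mu_t,u)$,
$$\nabla_x\phi^i\cdot\gamma+\nabla_u\phi^i\cdot(v-u)>\delta\qquad\text{for every }i\in I_0\text{ with }\phi^i\le\delta.$$

The conditions on $v$ are open. Hence $v$ can always be selected measurably, as the first suitable point of a countable dense subset of $U$.

**Assumption 2.** For some $\delta\in(0,1)$, one of the following holds.

- **(B1)** There is a continuous $w:[0,T]\to\mathbb R^k_+$ with the following property, where $\gamma_t=G(t)w(t)$. For every $(t,x,u)\in[0,T]\times\mathbb R^n\times U$, some pair $(\gamma_t,v)$ is $\delta$-inward at $(t,x,u)$.
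- **(B2)** $G(t)\mathbb R^k_+=\mathbb R^n$ for all $t$. There are an adapted càdlàg process $\gamma$ with $\operatorname{Var}(\gamma)\in L^p$ and a progressive process $v$ such that $(\gamma_t,v_t)$ is $\delta$-inward at $(t,\hat X_t,\hat\alpha_t)$ a.e.

Neither condition involves $\partial_\mu\phi^i$ or the pure law constraints. For instance, (B1) holds if $\nabla_x\phi^i\cdot Gw$ is bounded below by a positive constant for $i\in I_0$, whatever the dependence on $(\mu,u)$.

**Remark 2.2.** Condition (B2) can be checked pointwise. Let $G(t)\mathbb R^k_+=\mathbb R^n$, let $\sigma$ be bounded, and let the $\phi^i$ be uniformly continuous. Suppose that for each $(t,x)$ there is $\gamma(t,x)$ in the unit ball which belongs to a $2\delta$-inward pair at $(t,x,u)$ for every $u$ with $\min_{i\in I_0}\phi^i(t,x,\hat\mu_t,u)\ge-\delta$. Then (B2) holds.

Indeed, cut $[0,T)$ into finitely many intervals $[t_j,t_{j+1})$ on which $(t,\hat\mu_t)$ oscillates by less than $\varepsilon$. Update $\gamma_t$ at each $t_j$, and whenever $\hat X$ has moved by $\varepsilon$ since the last update. The new value is $\gamma(t_j,x)$, where $x\in\varepsilon\mathbb Z^n$ is nearest to the current state. For small $\varepsilon$, this vector belongs to a $\delta$-inward pair at $(t,\hat X_t,\hat\alpha_t)$ a.e. The number of updates is at most $C(1+|\hat\zeta_T|+\int_0^T|\hat b_t|dt)$ plus the maximal number of disjoint intervals on which $\int\hat\sigma\,dW$ moves by $\varepsilon/2$. The latter has all moments because $\sigma$ is bounded.

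## 3 Construction of Feasible Variations

Assumptions 1 and 2 are in force throughout this section.

### 3.1 Weighted norms and first-order expansions

For $\theta\ge1$ and $q\in\{2,p\}$, put
$$\|\psi\|_{\theta,q}=\Big\|\operatorname*{ess\,sup}_{t\le T}e^{-\theta t}|\psi_t|\Big\|_{L^q},\qquad\|\cdot\|_\theta=\|\cdot\|_{\theta,2}.$$
For states and their corrections, which are càdlàg, we take the supremum over all of $[0,T]$. Let $\mathbb S$ be the Banach space of real progressive processes with $\|\psi\|_\theta<\infty$, identified when they agree a.e. Bounded processes are dense in $\mathbb S$, by truncation. Note that
$$\mathcal W_2(\mathcal L(X_t),\mathcal L(\tilde X_t))\le e^{\theta t}\|X-\tilde X\|_\theta.\tag{3.1}$$
The next lemma is proved in the Appendix.

**Lemma 3.1.** There are numbers $\epsilon_\theta$, tending to $0$ as $\theta\to\infty$, with the following properties.

(i) For $q\in\{2,p\}$ and progressive $\psi$, both $\|\int_0^\cdot\psi\,dt\|_{\theta,q}$ and $\|\int_0^\cdot\psi\,dW\|_{\theta,q}$ are at most $\epsilon_\theta\|\psi\|_{\theta,q}$.

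(ii) Under (B1), if $S\ge0$ is càdlàg, $S_{0-}=0$ and $e^{-\theta t}S_t$ is nondecreasing, then $|\int_{[0,t]}\gamma\,dS-\gamma_tS_t|\le\epsilon_\theta S_t$.

**Lemma 3.2.** There is $\rho\in(0,1)$ with the following property. Let $(\gamma,v)$ be $\delta$-inward at $(t,x,u)$, let $u_1\in U$, and suppose $|x_1-x|+\mathcal W_2(\mu,\hat\mu_t)+|u_1-u|\le\rho$. Then, for $s\in[0,\rho]$ and $i\in I_0$,
$$\phi^i\big(t,x_1+s\gamma,\mu,u_1+s(v-u_1)\big)\ge\min\big\{\phi^i(t,x_1,\mu,u_1)+s\delta/2,\ \delta/2\big\}.$$

*Proof.* The segment stays within distance $4\rho$ of $(x,\hat\mu_t,u)$. Take $\rho$ small and use (A3). If $\phi^i(t,x,\hat\mu_t,u)>\delta$, then $\phi^i\ge\delta/2$ on the segment. Otherwise the derivative of $\phi^i$ along the segment is at least $\delta/2$. ∎

A *needle* is a progressive $U$-valued process $u$ such that:

- $u-\hat\alpha$ is bounded and $\sigma(t,\hat X_t,\hat\mu_t,u_t)=\hat\sigma_t$ a.e.;
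- for some $\kappa>0$ and all $i\in I_u$, $\phi^i(t,\hat X_t,\hat\mu_t,u_t)\ge\kappa$ a.e. on $\{u\ne\hat\alpha\}$.

A *variation* $y$ consists of a bounded progressive $\beta$ with $\hat\alpha+\beta\in U$, a singular control $\zeta$, and finitely many needles $u^j$ with weights $\pi_j\ge0$. Write $\Delta_j\psi_t=\psi(t,\hat X_t,\hat\mu_t,u^j_t)-\hat\psi_t$ and $\nu=\zeta-\hat\zeta$. Define
$$dV=\Big(Db[V,\beta]+\sum_j\pi_j\Delta_jb\Big)dt+D\sigma[V,\beta]\,dW+G\,d\nu,\qquad V_{0-}=0,$$
$$\dot J[y]=\mathbb E\Big[\int_0^T\Big(Df[V,\beta]+\sum_j\pi_j\Delta_jf\Big)dt+\int_{[0,T]}c\cdot d\nu+Dg[V_T]\Big],$$
$$\Phi^i[y]=\hat\phi^i\wedge1+D\phi^i[V,\beta]\in\mathbb S.$$
We form convex combinations of variations by combining the pairs $(\beta,\zeta)$ and joining the lists of needles with rescaled weights. Then $\dot J$ and $\Phi^i$ are affine. For $a>0$, the *defect* of $y$ at level $a$ is
$$\mathfrak d=\Big\|\max_{i\in I}\big(ae^{\theta\cdot}-\Phi^i[y]\big)^+\Big\|_\theta.$$

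To realize $y$ at a small scale $h>0$, cut $[0,T]$ into equal cells. In each cell take consecutive disjoint intervals of relative lengths $h\pi_j$, and let $E^j_h$ be the union of the $j$-th intervals. By the Riemann–Lebesgue lemma for periodic functions and dominated convergence, the cells can be taken so short that
$$\Big\|\sup_t\Big|\int_0^t(\mathbf 1_{E^j_h}-h\pi_j)\Delta_j\psi\,ds\Big|\Big\|_{L^2}\le h^2,\qquad\psi\in\{b,f\}.\tag{3.2}$$
Set $\alpha^h=u^j$ on $\{t\in E_h^j,\ u_t^j\ne\hat\alpha_t\}$, and let $\mathcal N_h$ be the union of these sets. Off $\mathcal N_h$, set $\alpha^h=\hat\alpha+h\beta$. Put $\zeta^h=\hat\zeta+h\nu$. Let $X^h$ and $\mu^h$ be the state and laws of $z^h=(\alpha^h,\zeta^h)$, and let $\Xi_h=\sup_t|X^h_t-\hat X_t|$. The following expansions are proved in the Appendix.

**Lemma 3.3.** Fix $y$, $a$, $\theta$ and $\varepsilon>0$. As $h\downarrow0$,
$$\|X^h-\hat X-hV\|_\theta=o(h),\qquad\|\Xi_h\mathbf 1_{\{\Xi_h>\varepsilon\}}\|_{L^2}=o(h),\tag{3.3}$$
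$$J(z^h)=J(\hat z)+h\dot J[y]+o(h),\tag{3.4}$$
$$\Big\|\max_{i\in I}\big(hae^{\theta\cdot}-\phi^i(\cdot,X^h,\mu^h,\alpha^h)\big)^+\Big\|_\theta\le h\mathfrak d+o(h).\tag{3.5}$$

### 3.2 Restoration of feasibility

The bound (3.5) controls the violation only in $L^2(\Omega)$. We now remove the violation on almost every path. The law in the constraints is frozen at $\mu^h$, while the law in the dynamics is not.

**Lemma 3.4.** There are constants $\theta_0$, $C_1$ and $(C_\theta)_{\theta\ge\theta_0}$ with the following property. For every $\theta\ge\theta_0$, every $y$ and $a$, and all small $h$, there is a control $\tilde z=(\tilde\alpha,\tilde\zeta)$ with state $\tilde X$ such that $\tilde\zeta-\zeta^h$ is nondecreasing and
$$\phi^i(t,\tilde X_t,\mu^h_t,\tilde\alpha_t)\ge hae^{\theta t}\quad\text{a.e.},\qquad i\in I_0,\tag{3.6}$$
$$\|\tilde X-X^h\|_\theta+\|\tilde\alpha-\alpha^h\|_\theta\le C_1h\mathfrak d+o(h),\qquad\mathbb E|\tilde\zeta_T-\zeta^h_T|\le C_\theta h\mathfrak d+o(h).\tag{3.7}$$

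*Proof.* In this proof $C$ does not depend on $\theta$, $y$, $a$ or $h$. Take $h$ so small that $hae^{\theta T}\le\delta/2$ and $\sup_t\mathcal W_2(\mu^h_t,\hat\mu_t)\le\rho$. For progressive $(X,\alpha)$, define
$$S[X,\alpha]_t=\frac2\delta e^{\theta t}\lim_{t_1\downarrow t}\ \operatorname*{ess\,sup}_{s\le t_1\wedge T}\ e^{-\theta s}\max_{i\in I_0}\big(hae^{\theta s}-\phi^i(s,X_s,\mu^h_s,\alpha_s)\big)^+.$$
This process is adapted and càdlàg, and $e^{-\theta t}S_t$ is nondecreasing. The map $S[\cdot]$ is $C$-Lipschitz for $\|\cdot\|_{\theta,q}$. Moreover,
$$\phi^i(t,X_t,\mu^h_t,\alpha_t)+\tfrac\delta2S[X,\alpha]_t\ge hae^{\theta t}\quad\text{a.e.},\qquad i\in I_0.\tag{3.8}$$
By (3.5), $\|S[X^h,\alpha^h]\|_\theta\le\frac2\delta h\mathfrak d+o(h)$. Also $\|S[X^h,\alpha^h]\|_{\theta,p}<\infty$, because $\Xi_h\in L^p$ and both $\hat\alpha$ and the needles satisfy the constraints at $(\hat X,\hat\mu)$.

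**Case (B1).** Given $s>0$, apply Lemma 3.2 in $\lceil s/\rho\rceil$ equal steps, selecting $v$ at the current point in each step. This gives a Borel map $\Upsilon(t,x,u,s)\in U$, equal to $u$ for $s=0$, such that $|\Upsilon-u|\le s$ and
$$\phi^i(t,x+s\gamma_t,\mu^h_t,\Upsilon)\ge\min\{\phi^i(t,x,\mu^h_t,u)+s\delta/2,\ \delta/2\},\qquad i\in I_0.$$
Start from $z^0=z^h$. Given $z^m$ with state $X^m$, put
$$S^m=S[X^m,\alpha^m],\qquad\alpha^{m+1}_t=\Upsilon(t,X^m_t,\alpha^m_t,S^m_t),\qquad d\zeta^{m+1}=d\zeta^m+w\,dS^m.$$
By (3.8), $S[X^m+S^m\gamma,\alpha^{m+1}]=0$. Subtracting the state equations and using (3.1) and Lemma 3.1, we get
$$\|X^{m+1}-X^m-S^m\gamma\|_{\theta,q}\le C\epsilon_\theta\big(\|X^{m+1}-X^m\|_{\theta,q}+\|S^m\|_{\theta,q}\big).$$
For large $\theta$ the left side is therefore at most $C\epsilon_\theta\|S^m\|_{\theta,q}$. Since $S[\cdot]$ is Lipschitz, we can fix $\theta_0$ so that
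$$\|S^{m+1}\|_{\theta,q}\le\tfrac12\|S^m\|_{\theta,q},\qquad q\in\{2,p\},\quad\theta\ge\theta_0.$$
With $q=p$, this shows that $(X^m,\alpha^m)$ converges in $\|\cdot\|_{\theta,p}$ and that $\zeta^m$ converges in total variation in $L^p$. The limit is a control $\tilde z$ with $S[\tilde X,\tilde\alpha]=0$, which is (3.6). Summing the increments with $q=2$ gives (3.7).

**Case (B2).** The inward pair is now available only near $\hat X$, so we keep the state close to $\hat X$ by reflection. We use two facts.

First, $G(t)[0,1]^k$ contains the centred ball of radius $\min_{|x|=1}\sum_j((G(t)^\top x)_j)^+$, which is positive and continuous in $t$. So each signed coordinate vector has a bounded Borel preimage in $\mathbb R^k_+$ under $G(t)$. By the Jordan decomposition, every adapted càdlàg $\Gamma$ of finite variation can be written as
$$\Gamma=\int_{[0,\cdot]}G\,d\nu^\Gamma,\qquad\nu^\Gamma\text{ adapted and nondecreasing},\quad|\nu^\Gamma_T|\le C\operatorname{Var}(\Gamma).\tag{3.9}$$

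Second, for $\ell>0$ and a càdlàg path $\psi$, there is a unique path $R=\psi+L$ in $[-\ell,\ell]^n$ such that $L$ is càdlàg of finite variation, $L_{0-}=0$, and $L^j$ increases only when $R^j=-\ell$ and decreases only when $R^j=\ell$. The map $\psi\mapsto R$ is nonanticipative. It is Lipschitz in the supremum norm on each $[0,t]$, with a constant depending only on $n$, see [18]. Hence it is $C$-Lipschitz for $\|\cdot\|_\theta$.

Let $Q$ be continuous and adapted with $\|Q\|_\theta<\infty$. Let $R=X^h-\hat X+Q+L$ be the reflection of $X^h-\hat X+Q$, and define
$$S=S[\hat X+R,\alpha^h],\qquad\tilde X=\hat X+R+S\gamma,\qquad\tilde\alpha=\alpha^h+S(v-\alpha^h)\mathbf 1_{\mathcal N_h^c}.$$
We have the deterministic bound $S\le Ce^{\theta T}\ell+O(h)$, uniformly in $Q$. Let $\kappa$ be a common slack of the needles. Fix $\ell$, and then take $h$ small, so that $hae^{\theta T}\le\kappa/2$ and
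$$|R_t|+\mathcal W_2(\mu^h_t,\hat\mu_t)+h|\beta_t|+S_t\le\rho\wedge\frac{\kappa}{2M}.$$
Then $\tilde\alpha\in U$, and (3.6) holds for every $Q$. Off $\mathcal N_h$ this follows from Lemma 3.2 and (3.8). On $\mathcal N_h$ the same argument applies to $i\notin I_u$, while $\phi^i\ge\kappa/2$ for $i\in I_u$.

Let $\tilde b,\tilde\sigma$ be the coefficients evaluated at $(\tilde X_t,\mathcal L(\tilde X_t),\tilde\alpha_t)$, and let $b^h,\sigma^h$ be those along $z^h$. Set
$$\mathcal T(Q)=\int_0^\cdot(\tilde b-b^h)dt+\int_0^\cdot(\tilde\sigma-\sigma^h)dW.$$
The map $Q\mapsto(S,\tilde X,\tilde\alpha)$ is $C$-Lipschitz. By Lemma 3.1, $\mathcal T$ is a $\frac12$-contraction for $\theta\ge\theta_0$, with $\theta_0$ large.

At $Q=0$ we have $|L|\le C\Xi_h\mathbf 1_{\{\Xi_h>\ell\}}$. So (3.3) and (3.5) give, at $Q=0$,
$$\|S\|_\theta+\|\tilde X-X^h\|_\theta+\|\tilde\alpha-\alpha^h\|_\theta\le Ch\mathfrak d+o(h).\tag{3.10}$$
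The fixed point satisfies $\|Q\|_\theta\le2\|\mathcal T(0)\|_\theta$, so (3.10) holds there too. At the fixed point, $\tilde X=X^h+\mathcal T(Q)+L+S\gamma$. Thus $\tilde X$ solves (2.1) with $\tilde\alpha$ and $\tilde\zeta=\zeta^h+\nu^{L+S\gamma}$.

It remains to estimate the two variations. We have $\operatorname{Var}(S\gamma)\le S_T(1+\operatorname{Var}(\gamma))$. This lies in $L^p$ because $S$ is bounded, and its mean is at most $C_\theta h\mathfrak d+o(h)$.

For $L$, apply Itô's formula to $|R|^2$. Use $|R_t|^2-|R_{t-}|^2\le2R_t\cdot(R_t-R_{t-})$ and $\int R\cdot dL\le-\ell\operatorname{Var}(L)$. This yields
$$2\ell\operatorname{Var}(L)\le\int_0^T\big(2R\cdot(\tilde b-\hat b)+|\tilde\sigma-\hat\sigma|^2\big)dt+2h\int_{[0,T]}R\cdot G\,d\nu+2\int_0^TR\cdot(\tilde\sigma-\hat\sigma)dW.$$
The processes $R$, $\tilde b-\hat b$ and $\tilde\sigma-\hat\sigma$ are bounded, so $\operatorname{Var}(L)\in L^p$. By (3.3) and (3.10), $\|R\|_\theta=O(h)$. Since needles preserve $\sigma$, also $\|\tilde\sigma-\hat\sigma\|_\theta=O(h)$. Since $\bigcup_jE^j_h$ has length $O(h)$, the integral $\int_0^T|\tilde b-\hat b|dt$ is $O(h)$ in $L^2$. Hence $\mathbb E\operatorname{Var}(L)=O(h^2)$, and (3.9) completes the proof. ∎

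## 4 SMP by Separation of Cones

We first find multipliers in the dual of $\mathbb S$, and then represent them by measures.

**Lemma 4.1 (FJ condition).** Let Assumptions 1 and 2 hold, let $\hat z$ be optimal, and put $C_0=1+MC_1$. For each $\theta\ge\theta_0$ there are $r_0\ge0$ and positive $\lambda^i\in\mathbb S^*$ such that $r_0+\sum_i\lambda^i(1)=1$ and
$$\lambda^i(\hat\phi^i\wedge1)=0,\qquad r_0\dot J[y]\ge\sum_i\lambda^i\big(D\phi^i[V,\beta]\big)\quad\text{for every variation }y.\tag{4.1}$$
If $r_0=0$, then $|\lambda^i(\psi)|\le C_0\|\psi\|_\theta\sum_j\lambda^j(e^{\theta\cdot})$ for all $\psi\in\mathbb S$.

*Proof.* Suppose $C_0\mathfrak d<a$, and take $\tilde z$ from Lemma 3.4. By (3.1) and (3.7), replacing $\mu^h_t$ by $\mathcal L(\tilde X_t)$ changes each $\phi^i$ by at most $e^{\theta t}(MC_1h\mathfrak d+o(h))$. This bound is deterministic.

For $i\in I_0$, the change is absorbed by the margin in (3.6). For $i\notin I_0$, the function $\phi^i(t,\mu^h_t)$ is deterministic, so (3.5) gives $\phi^i(t,\mu^h_t)\ge e^{\theta t}(ha-h\mathfrak d-o(h))$, and the change is again absorbed. Hence $\tilde z$ is admissible for small $h$.

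Both $(\tilde X,\tilde\alpha)$ and $(X^h,\alpha^h)$ tend to $(\hat X,\hat\alpha)$. By (A2) and (3.7), $J(\tilde z)-J(z^h)\le\bar C_\theta h\mathfrak d+o(h)$, where $\bar C_\theta$ does not depend on $y$ or $a$. Optimality and (3.4) give
$$C_0\mathfrak d<a\quad\Longrightarrow\quad\dot J[y]\ge-\bar C_\theta a.\tag{4.2}$$

In $\mathbb R\times\mathbb S^d$, consider
$$\mathcal C=\{(s,\psi):\ s\le-\dot J[y]\text{ and }\psi^i\le\Phi^i[y]\text{ for all }i,\text{ for some }y\},$$
$$\mathcal O=\bigcup_{a>0}\Big\{(s,\psi):\ s>\bar C_\theta a,\ \sum_i\|\psi^i-ae^{\theta\cdot}\|_\theta<a/C_0\Big\}.$$
The set $\mathcal C$ is convex and contains all nonpositive elements. The set $\mathcal O$ is an open convex cone. By (4.2) they are disjoint. The Hahn–Banach theorem gives a continuous functional $(r_0,\lambda)$ that is nonpositive on $\mathcal C$ and strictly positive on $\mathcal O$.

Nonpositivity on $\mathcal C$ shows that $r_0\ge0$ and $\lambda^i\ge0$. It also gives (4.1), first for the null variation and then for all $y$. Positivity on $\mathcal O$ permits the normalization and gives the last assertion. ∎

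The state may jump at an atom of a multiplier, so we distinguish the two sides of each time. Let
$$\mathbb T=\{t+:0\le t<T\}\cup\{t-:0<t\le T\}$$
have the Borel structure of a disjoint union and the natural order, with $t-<t<t+$. A càdlàg path is evaluated at $\tau\in\mathbb T$ by its one-sided limit. Measures without atoms in time are placed on the points $t+$.

If $U$ is compact, set $\bar U=U$. In general, consider the closed algebra of bounded continuous functions on $U$ generated by the constants, $C_c(U)$, and the components of $\nabla_x\phi^i(t,x,\mu,\cdot)$ and $\partial_\mu\phi^i(t,x,\mu,\cdot)(x')$. It is separable by (A3). It therefore equals $C(\bar U)$ for a compact metric space $\bar U$ containing $U$ as an open dense subset.

A finite random measure $\Lambda\ge0$ on $\mathbb T\times\bar U$ is called *optional* if $t\mapsto\Lambda(\{\tau<t\}\times O)$ is optional for each Borel set $O$. We extend each $\lambda\in\mathbb S^*$ to measurable processes of finite norm by composing it with the optional projection. The extension is continuous by Doob's inequality. The next lemma is proved in the Appendix.

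**Lemma 4.2.** For each positive $\lambda\in\mathbb S^*$ there is an optional random measure $\Lambda$, with total mass in $L^2$, such that
$$\lambda\big(\Psi_\cdot(\hat\alpha_\cdot)\big)=\mathbb E\int\Psi_\tau(u)\,\Lambda(d\tau,du)\tag{4.3}$$
for every measurable càdlàg $C(\bar U)$-valued process $\Psi$ with $\sup_t\|\Psi_t\|_\infty\in L^2$.

We also need a one-sided form of the closure in measure of Dubovitskii and Milyutin. Let $\mathcal E^i(t+)$ be the random set of $u\in\bar U$ such that, for every neighbourhood $O$ of $u$ and every $\varepsilon>0$, the set
$$\{s:\ \hat\alpha_s\in O,\ \hat\phi^i_s<\varepsilon\}\tag{4.4}$$
has positive Lebesgue measure in $(t,t+\varepsilon)$. Define $\mathcal E^i(t-)$ in the same way with $(t-\varepsilon,t)$. If $u\in\mathcal E^i(\tau)\cap U$, then $\phi^i(\tau,\hat X_\tau,\hat\mu_\tau,u)=0$. If the paths of $\hat\alpha$ are essentially bounded, then $\mathcal E^i(\tau)\subset U$.

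A *family of multipliers* consists of $r_0\ge0$, progressive processes $\eta^i\ge0$ and optional random measures $\Lambda^i$, such that each measure
$$\Theta^i=\eta^i_t\,\delta_{\hat\alpha_t}(du)\,dt+\Lambda^i$$
has total mass $|\Theta^i|\in L^2$. The Hamiltonian is
$$H(t,x,\mu,u,Y,Z)=b\cdot Y+\operatorname{tr}(\sigma^\top Z)+r_0f.$$
The constraints act through the $\mathbb R^n$-valued random measure $K$ on $\mathbb T$ given by
$$K(B)=\sum_i\int_{B\times\bar U}\nabla_x\phi^i(\tau,\hat X_\tau,\hat\mu_\tau,u)\,d\Theta^i+\sum_i\mathbb E'\int_{B\times\bar U}\partial_\mu\phi^i(\tau,\hat X'_\tau,\hat\mu_\tau,u)(\hat X_\tau)\,d\Theta^{i\prime}.$$
We write $K_t=K(\{\tau<t\})$, which is an optional process. The adjoint equation is
$$Y_t=Y_T+\int_t^TF_s\,ds-(K_T-K_t)-\int_t^TZ_s\,dW_s-(N_T-N_t),\tag{4.5}$$
$$Y_T=r_0\nabla_xg(\hat X_T,\hat\mu_T)+r_0\mathbb E'\big[\partial_\mu g(\hat X'_T,\hat\mu_T)(\hat X_T)\big],\qquad F_s=\nabla_x\hat H_s+\mathbb E'\big[\partial_\mu\hat H'_s(\hat X_s)\big].$$
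Here $\hat H_s$ is evaluated at $(Y_s,Z_s)$, and $N$ is a square-integrable martingale orthogonal to $W$ with $N_0=0$. In terms of the càdlàg process $Y-K$, this is a mean-field BSDE whose driver is Lipschitz in $L^2$. The usual contraction argument gives a unique solution with $\sup_t|Y_t|\in L^2$ and $Z\in L^2(dt\times d\mathbb P)$.

We can now state the main result.

**Theorem 4.3 (SMP under nonregular constraints).** Let Assumptions 1 and 2 hold, and let $\hat z$ be optimal. There is a family of multipliers with $r_0+\sum_i\mathbb E|\Theta^i|=1$ for which the following hold.

(i) *Complementarity.* $\eta^i\hat\phi^i=0$ a.e. Almost surely, $\Lambda^i$ is carried by $\{(\tau,u):u\in\mathcal E^i(\tau)\}$.

(ii) *Phase condition.* Put $\Lambda=\sum_i\Lambda^i$ and $\varrho^i=d\Lambda^i/d\Lambda$. Almost surely, for $\Lambda$-a.e. $(\tau,u)\in\mathbb T\times U$,
$$\sum_i\varrho^i(\tau,u)\nabla_u\phi^i(\tau,\hat X_\tau,\hat\mu_\tau,u)\cdot(v-u)\le0\qquad\text{for all }v\in U.$$

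(iii) *Singular control.* Almost surely, $r_0c(t)+G(t)^\top Y_t\in\mathbb R^k_+$ for all $t\in[0,T]$, and
$$\int_{[0,T]}\big(r_0c(t)+G(t)^\top Y_t\big)\cdot d\hat\zeta_t=0.$$

(iv) *First-order minimum condition.* Almost everywhere,
$$\Big(\nabla_u\hat H_t-\sum_i\eta^i_t\nabla_u\hat\phi^i_t\Big)\cdot(v-\hat\alpha_t)\ge0\qquad\text{for all }v\in U.$$

(v) *Global minimum condition.* Almost everywhere, $H(t,\hat X_t,\hat\mu_t,v,Y_t,Z_t)\ge\hat H_t$ for all $v\in U$ such that $\sigma(t,\hat X_t,\hat\mu_t,v)=\hat\sigma_t$ and $\phi^i(t,\hat X_t,\hat\mu_t,v)>0$ for $i\in I_u$.

*Proof.* **Step 1: the multipliers.** Take $(r_0,\lambda)$ from Lemma 4.1. By the Yosida–Hewitt theorem [24], on bounded progressive processes we can write
$$\lambda^i(\psi)=\mathbb E\int_0^T\eta^i\psi\,dt+\lambda^i_s(\psi),\qquad\eta^i\ge0,\quad\lambda^i_s\ge0.$$
Moreover, there are progressive sets $B_m$ with $(dt\times d\mathbb P)(B_m)\to0$ and $\lambda^i_s(\mathbf 1_{B_m^c})=0$ for all $i$ and $m$. Both terms are dominated by $\lambda^i$, so the decomposition extends continuously to $\mathbb S$.

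For a bounded random variable $\vartheta\ge0$, we have $\mathbb E[\vartheta\int\eta^idt]\le\lambda^i(\vartheta)\le C\|\vartheta\|_{L^2}$. Hence $\int\eta^idt\in L^2$. Let $\Lambda^i$ represent $\lambda^i_s$ as in Lemma 4.2. Then $\mathbb E|\Theta^i|=\lambda^i(1)$, which gives the normalization. Let $(Y,Z,N)$ solve (4.5).

**Step 2: duality.** Let $V=\int B\,dt+\int\Sigma\,dW+\Gamma$, where $B$ and $\Sigma$ are progressive and square integrable, and $\Gamma$ is adapted and càdlàg with $\operatorname{Var}(\Gamma)\in L^2$. Then
$$K_T\cdot V_T=\int_{\mathbb T}V_\tau\cdot K(d\tau)+\int_{[0,T]}K_t\cdot dV_t.$$
For the continuous process $V-\Gamma$ this is integration by parts. For $\Gamma$ it is Fubini's theorem, since $\Gamma_\tau=\int\mathbf 1_{\{t<\tau\}}d\Gamma_t$.

Add Itô's formula for $(Y-K)\cdot V$. In it, the covariation with $\Gamma$ turns the left limit of $Y-K$ into its value at $t$. All local martingale terms are true martingales, by the Burkholder–Davis–Gundy (BDG) inequality. We obtain
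$$\mathbb E\Big[Y_T\cdot V_T+\int_0^TF\cdot V\,dt-\int_{\mathbb T}V\cdot dK\Big]=\mathbb E\Big[\int_0^T\big(Y\cdot B+\operatorname{tr}(\Sigma^\top Z)\big)dt+\int_{[0,T]}Y_t\cdot d\Gamma_t\Big].\tag{4.6}$$

Now let $V$ belong to a variation, and put
$$\Psi^i_t(u)=\nabla_x\phi^i(t,\hat X_t,\hat\mu_t,u)\cdot V_t+\mathbb E'\big[\partial_\mu\phi^i(t,\hat X_t,\hat\mu_t,u)(\hat X'_t)\cdot V'_t\big].$$
By (A3) and dominated convergence, $\Psi^i$ is càdlàg in $C(\bar U)$. Its left limits are obtained by inserting those of $\hat X$, $\hat\mu$ and $V$. Exchanging the two copies of $\Omega$ gives
$$\mathbb E\int_{\mathbb T}V\cdot dK=\sum_i\mathbb E\int\Psi^i\,d\Theta^i.\tag{4.7}$$
By (4.3), the right side equals $\sum_i\lambda^i(D\phi^i[V,0])$. The same exchange gives $\mathbb E[Y_T\cdot V_T]=r_0\mathbb E\,Dg[V_T]$ and $\mathbb E[F_t\cdot V_t]=\mathbb E\,DH[V,0]_t$. With (4.6), the inequality in (4.1) becomes
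$$\mathbb E\int_0^T\Big(\nabla_u\hat H\cdot\beta+\sum_j\pi_j\Delta_jH\Big)dt+\mathbb E\int_{[0,T]}(r_0c+G^\top Y)\cdot d(\zeta-\hat\zeta)\ge\sum_i\lambda^i(\nabla_u\hat\phi^i\cdot\beta).\tag{4.8}$$

**Step 3: conditions (iii)–(v).** We use the three parts of a variation one at a time.

Add to one component of $\hat\zeta$ a unit jump at a stopping time with values in $[0,T]\cup\{\infty\}$. Then (4.8) and the optional section theorem give the inequality in (iii). The choice $\zeta=0$ gives the equality.

Next apply (4.8) to $\beta\mathbf 1_{B_m^c}$ and to $\beta\mathbf 1_{B_m}$, and let $m\to\infty$. This yields
$$\mathbb E\int_0^T\Big(\nabla_u\hat H-\sum_i\eta^i\nabla_u\hat\phi^i\Big)\cdot\beta\,dt\ge0,\qquad\sum_i\lambda^i_s(\nabla_u\hat\phi^i\cdot\beta)\le0.\tag{4.9}$$
Take $\beta=\mathbf 1_B(v-\hat\alpha)/(1+|v-\hat\alpha|)$, with $B$ progressive and $v$ in a countable dense subset of $U$. The first inequality gives (iv).

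Suppose that (v) fails. Then for some $m$, on a set of positive measure, there is a violating action $v$ with $|v-\hat\alpha_t|\le m$ and $\phi^i(t,\hat X_t,\hat\mu_t,v)\ge1/m$ for $i\in I_u$. Select such an action progressively by the von Neumann–Aumann theorem, and use $\hat\alpha$ elsewhere. The result is a needle $u^1$ with $\mathbb E\int\Delta_1H\,dt<0$, which contradicts (4.8).

**Step 4: conditions (i) and (ii).** By (4.1), $\lambda^i(\mathbf 1_{\{\hat\phi^i\ge\varepsilon\}})=0$ for every $\varepsilon>0$. In particular $\eta^i\hat\phi^i=0$.

Let $\mathscr T$ be a countable family of random times containing the rationals of $[0,T]$, the time $T$, and the times of all atoms of the measures $\Lambda^i(\cdot\times\bar U)$. Fix $\varsigma_1,\varsigma_2\in\mathscr T$, a rational $\varepsilon>0$, and a set $O$ in a countable base of $\bar U$. Choose a continuous $\varphi\ge0$ with $\{\varphi>0\}=O$. Let $B$ be the event that the set (4.4) is null in $(\varsigma_1,\varsigma_2)$.

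The process $\mathbf 1_B\mathbf 1_{[\varsigma_1,\varsigma_2)}\varphi(\hat\alpha)$ vanishes a.e. on $\{\hat\phi^i<\varepsilon\}$, and so does its optional projection. Hence (4.3) gives
$$\Lambda^i(\{\varsigma_1<\tau<\varsigma_2\}\times O)=0\quad\text{a.s. on }B.\tag{4.10}$$
If $u\notin\mathcal E^i(t\pm)$, then for some $(O,\varepsilon)$ with $u\in O$, the set (4.4) is null on an interval adjacent to $t$ on that side. So $t$ is an interior point or an endpoint of a maximal open interval on which (4.4) is null. Interior points are covered by (4.10) with rational times. The endpoints are countable, so they carry mass only if they are values of times in $\mathscr T$, and then (4.10) covers them too. This proves (i).

For (ii), take $\beta=\chi\,\varphi(\hat\alpha)(v-\hat\alpha)$ in the second inequality of (4.9). Here $\varphi\in C_c(U;[0,1])$, $v\in U$, and $\chi$ is the optional projection of $\mathbf 1_B\mathbf 1_{[\varsigma_1,\varsigma_2)}$ for an arbitrary $B\in\mathcal F$. By (4.3), almost surely,
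$$\sum_i\int_{\{\varsigma_1<\tau<\varsigma_2\}\times U}\varphi(u)\,\nabla_u\phi^i(\tau,\hat X_\tau,\hat\mu_\tau,u)\cdot(v-u)\,d\Lambda^i\le0.$$
Intervals with endpoints in $\mathscr T$ determine the sign of each one-sided atom in time and of the diffuse part. Let $\varphi$ and $v$ range over countable dense sets. We find that the signed measure $\sum_i\nabla_u\phi^i\cdot(v-u)\,\Lambda^i$ is nonpositive on $\mathbb T\times U$ for a dense set of $v$. Continuity in $v$ gives (ii). ∎

**Remark 4.4.** Suppose in addition that $I=I_0$ and that the constraints are regular, in the sense that some progressive pair $(0,v_t)$ is $\delta$-inward at $(t,\hat X_t,\hat\alpha_t)$ a.e. Taking $\beta=v-\hat\alpha$ in (4.9) gives $\Lambda^i=0$. Condition (iv) gives $\delta\sum_i\eta^i\le|\nabla_u\hat H|\in L^2(dt\times d\mathbb P)$. Thus the multipliers have the form asserted in [5] in this case.

## 5 KKT Condition, Sufficiency and Sharpness

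### 5.1 The KKT system

**Theorem 5.1.** In the setting of Theorem 4.3, let $\gamma$ be as in Assumption 2. Suppose there are $\delta_1>0$ and a progressive $\beta^0$ with $|\beta^0|\le1$ and $\hat\alpha+\beta^0\in U$ such that
$$D\phi^i[\gamma,\beta^0]\ge\delta_1\quad\text{a.e. on }\{\hat\phi^i\le\delta_1\},\qquad i\in I.\tag{5.1}$$
Then the multipliers can be chosen with $r_0>0$. Condition (5.1) is automatic if $I=I_0$ and no constraint depends on the law.

*Proof.* Put $S_t=e^{\theta(t-T)}$ and $S_{0-}=0$. Take the variation with $\beta=S\beta^0$ and no needles. Under (B1) let $d\nu=w\,dS$, and under (B2) let $\nu=\nu^{S\gamma}$ as in (3.9). For large $\theta$, Lemma 3.1 gives $\|V-S\gamma\|_\theta\le C\epsilon_\theta e^{-\theta T}$. Since $S$ is deterministic, $D\phi^i[S\gamma,S\beta^0]=S\,D\phi^i[\gamma,\beta^0]$.

If $r_0=0$, then Lemma 4.1 and (5.1) yield
$$0\ge\sum_i\lambda^i(D\phi^i[V,\beta])\ge e^{-\theta T}(\delta_1-CC_0\epsilon_\theta)\sum_i\lambda^i(e^{\theta\cdot}).$$
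The constants $C$ and $C_0$ do not depend on $\theta$, so this is impossible for large $\theta$. For the last assertion, take $\beta^0=v-\hat\alpha$ with $v$ from Assumption 2. ∎

**Remark 5.2.** Without (5.1), $r_0=0$ may be forced. Take $X=\int\alpha\,dt+\zeta$, $U=[-1,1]$, $f=x$, $g=0$, $c=1$ and $\phi=x-\bar\mu-\arctan^2\bar\mu$. Condition (B1) holds. Admissibility forces $\mathbb EX_t=0$ for a.e. $t$, so the zero control is optimal. Along it $\mathbb EK_t=0$, and hence $\mathbb EY_t=r_0(T-t)$. Condition (iv) gives $Y=0$ a.e., so $r_0=0$.

**Theorem 5.3 (Sufficiency).** Let Assumption 1 hold and let $U$ be compact. Suppose that an admissible $\hat z$ satisfies (i)–(iv) for a family of multipliers with $r_0=1$. Assume that the lifts of $g$ and, a.e., of $(x,\mu,u)\mapsto H(t,x,\mu,u,Y_t,Z_t)$ are convex, and that the lifts of the $\phi^i(t,\cdot)$ are concave. Then $\hat z$ is optimal.

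*Proof.* For an admissible $z$, put $V=X-\hat X$ and $\beta=\alpha-\hat\alpha$. The identities (4.6) and (4.7) hold for this $V$. By convexity, (iii) and (iv),
$$J(z)-J(\hat z)\ge\mathbb E\int_0^T\nabla_u\hat H\cdot\beta\,dt+\mathbb E\int_{\mathbb T}V\cdot dK\ge\sum_i\mathbb E\int_0^T\eta^iD\phi^i[V,\beta]\,dt+\sum_i\mathbb E\int\Psi^i\,d\Lambda^i.$$
By concavity, $D\phi^i[V,\beta]\ge0$ on $\{\hat\phi^i=0\}$. So the first sum is nonnegative.

Since $U$ is compact, almost surely each $\tau\in\mathbb T$ admits $v\in U$ with $\phi^i(\tau,X_\tau,\mu_\tau,v)\ge0$ for all $i$. For $u\in\mathcal E^i(\tau)$, concavity gives
$$\Psi^i_\tau(u)\ge-\nabla_u\phi^i(\tau,\hat X_\tau,\hat\mu_\tau,u)\cdot(v-u).$$
By (i) and (ii), $\sum_i\varrho^i\Psi^i\ge0$ holds $\Lambda$-a.e. So the second sum is nonnegative as well. ∎

### 5.2 Sharpness

**Example 5.4 (Square-integrable multipliers need not exist).** In dimension one, let
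$$X=W+\zeta,\qquad U=[-1,1],\qquad\phi=x-u^2,\qquad f=-u,\qquad c=1.$$
Let $g$ satisfy $g'(0)=-1$ and $g''(x)=1+2\sqrt{x^+\wedge1}$. Assumption 1 and (B1) hold. The hypotheses of [5, Theorem 4.2] also hold, once $u^2$ is modified outside $U$ to have a bounded derivative. (We read the last inequality of (B6) there as $|G\beta|^2\ge c|\beta|^2$.)

An admissible control has $X\ge0$ and $\alpha\le\sqrt{X\wedge1}$. Since $g'\ge-1$ on $[0,\infty)$, Itô's formula gives $J\ge g(0)+T/2$. Equality holds for $\hat\zeta_t=\sup_{s\le t}(-W_s)$ and $\hat\alpha=\sqrt{\hat X\wedge1}$, so this control is optimal.

The conditions $\eta\hat\phi=0$ and (iv), which are also asserted in [5], force
$$\eta_t=\frac{r_0}{2\sqrt{\hat X_t}}\,\mathbf 1_{\{0<\hat X_t<1\}}\quad\text{a.e.}$$
As $\hat X_t$ has the law of $|W_t|$, we get $\mathbb E\int_0^T\eta_t^2dt=\infty$ if $r_0>0$. If $r_0=0$, then $\eta=0$. So no pair $(r_0,\eta)$ has $r_0+\|\eta\|_{L^2}=1$, and [5, Theorem 4.2] fails.

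Allowing $\eta\in L^1$ does not repair that statement. Suppose $\Lambda=0$, so that we may take $r_0=1$. The Itô–Tanaka formula gives $dg'(\hat X)=\eta\,dt+d\hat\zeta+g''(\hat X)\,dW$. Hence $Y_t=g'(\hat X_t)+\mathbb E[\hat\zeta_T-\hat\zeta_t\mid\mathcal F_t]$, and
$$\mathbb E\int(1+Y)\,d\hat\zeta=\tfrac12\mathbb E\hat\zeta_T^2>0,$$
contrary to (iii). The conditions (i)–(v) do hold with $r_0=1$, $\Lambda=d\hat\zeta\otimes\delta_0$ and $Y=g'(\hat X)$. This measure is the local time at the phase point $(x,u)=(0,0)$.

**Example 5.5 (The measure must charge two actions).** Let $T=2$, let $\mathbb F$ be generated by a scalar $W$, and take $U=[-1,1]\times[-\frac12,\frac12]$ and $f=g=0$. Set
$$X^1_t=\int_0^t\alpha^2_s\,ds+W_{t\vee1}-W_1,\qquad X^2_t=\zeta_t-1,\qquad\phi=x_2+u_1\tanh x_1+u_1^2-1+(1-t)^+.$$
Let $B$ be the event that $W-W_1$ takes values above $1$ and below $-1$ on $[1,2]$. Put $c(t)=1+t/\mathbb P(B)$. Assumption 1 and (B1) hold.

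For any control, $X^1$ vanishes at some time in $(1,2)$ on the event $B$. An admissible control has $X^2\ge-|X^1|$ on $[1,2)$, so $\zeta_2\ge1$ on $B$. Since $B$ is independent of $\mathcal F_1$,
$$J\ge\mathbb E\big[\zeta_1+\mathbf 1_B(1-\zeta_1)^+/\mathbb P(B)\big]\ge1.$$
Therefore $\hat\zeta\equiv1$ and $\hat\alpha=(\operatorname{sgn}\hat X^1,0)$ are optimal, where $\operatorname{sgn}0=1$.

Take any multipliers as in Theorem 4.3. Since $\hat\phi>0$ a.e., we have $\eta=0$. Also $\Lambda\ne0$, for otherwise $r_0=1$ and $Y=0$, and (iii) fails at $t=0$. By (i), $\Lambda$ is carried by $\{t\ge1,\ \hat X^1_t=0\}\times\{(\pm1,0)\}$.

Condition (iv) in the direction $u_2$ gives $Y^1=0$ a.e. So the continuous martingale $Y^1-K^1$ has finite variation and vanishes on $[0,1)$, and hence it is zero. It follows that $\int u_1\,\Lambda(dt,du)=0$ as a measure on $[0,2]$. Thus, given the time, $\Lambda$ puts weight $\frac12$ on each of the actions $(1,0)$ and $(-1,0)$. The action variable in $\Lambda$ cannot be replaced by $\hat\alpha_t$.

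We next show that the inward condition cannot be dropped. Inequalities between vectors are componentwise.

**Theorem 5.6.** Let $G$ be constant and let $\phi(x)=Ax$, where $A\in\mathbb R^{d\times n}$ and $Ax^\circ>0$ for some $x^\circ$. The following are equivalent.

(a) $AGw>0$ for some $w\in\mathbb R^k_+$, that is, (B1) holds.

(b) For every stochastic basis and all $(T,U,\xi,b,\sigma,f,g,c)$ satisfying Assumption 1, each optimal control satisfies the conclusion of Theorem 4.3.

*Proof.* Theorem 4.3 shows that (a) implies (b). Suppose that (a) fails. Separating $AG\mathbb R^k_+$ from the open positive orthant gives $\varrho\in\mathbb R^d_+\setminus\{0\}$ with $G^\top A^\top\varrho\le0$. Put $\mathbf n=A^\top\varrho$, scaled so that $\mathbf n\cdot x^\circ=1$.

Let $T=2$, $U=[-1,1]$, $\sigma=0$, $g=0$ and $c=(1,\dots,1)$. Let $\xi=\xi_0x^\circ$, with $\xi_0$ uniform on $(0,2)$. Set
$$b=\big(u\tanh(\mathbf n\cdot x)\mathbf 1_{\{t\le1\}}+(1-\mathbf n\cdot\bar\mu)\mathbf 1_{\{t>1\}}\big)x^\circ,\qquad f=(1-\mathbf n\cdot x)\mathbf 1_{\{t>1\}}.$$
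For an admissible control, $R=\mathbf n\cdot X$ is nonnegative on $[0,2)$, and $\zeta$ can only decrease it. Gronwall's inequality gives $R_1\le3\xi_0$. Hence
$$0\le R_t\le3\xi_0+\int_1^t(1-\mathbb ER_s)\,ds,\qquad1\le t<2.$$
The essential infimum of $\xi_0$ is zero, so the integral is nonnegative. Therefore $J\ge0$, and the zero control, with $\hat X\equiv\xi$, is optimal.

Along each path, $A\hat X$ is constant and strictly positive. So (i) forces $\eta=0$, $\Lambda=0$ and $r_0=1$. Equation (4.5) then gives $Y_t=(e^{(t\vee1)-2}-1)\mathbf n$. On $[0,1]$ we obtain $\nabla_u\hat H=(e^{-1}-1)\tanh\xi_0\ne0$, which contradicts (iv). ∎

### 5.3 An application

Consider the interbank model of [5, Section 5]. We allow both injections and withdrawals, since a nondecreasing control alone cannot keep a diffusion below an upper barrier. With positive constants $a_0,a_1,\sigma,c_1,c_2,c_*$ and $\kappa\in(0,1)$, the model is
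$$dX_t=a_0(\mathbb EX_t-X_t)dt+\sigma\,dW_t+d\zeta^1_t-d\zeta^2_t,\qquad|X_t-\kappa\mathbb EX_t|\le c_*\ \text{ a.e.},$$
$$J=\mathbb E\Big[\int_0^Ta_1(X_t-\mathbb EX_t)^2dt+c_1\zeta^1_T+c_2\zeta^2_T\Big].$$
Remark 2.2 with $\gamma(t,x)=-\operatorname{sgn}(x-\kappa\mathbb E\hat X_t)$ gives (B2). Near the $i$-th barrier we have $D\phi^i[\gamma,0]\ge1-\kappa$, so (5.1) holds.

By Theorems 4.3, 5.1 and 5.3, an admissible $\hat\zeta$ is optimal if and only if there are optional measures $\Theta^1,\Theta^2$ on $\mathbb T$ with the following properties. They have square-integrable mass and are carried by the one-sided contact times with the lower and the upper barrier, respectively. With $A_t=(\Theta^1-\Theta^2)(\{\tau<t\})$, the solution of
$$dY=\big(a_0(Y-\mathbb EY)-2a_1(\hat X-\mathbb E\hat X)\big)dt+dA-\kappa\,d\mathbb EA+Z\,dW+dN,\qquad Y_T=0,$$
satisfies
$$-c_1\le Y\le c_2,\qquad\int_{[0,T]}(c_1+Y)\,d\hat\zeta^1=\int_{[0,T]}(c_2-Y)\,d\hat\zeta^2=0.$$

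**Remark 5.7.** We have not addressed the existence of optimal controls. Assumption 2 leaves out problems in which $G\mathbb R^k_+\ne\mathbb R^n$ and the inward direction must depend on the state. The necessity of the inward condition is proved only in the class of Theorem 5.6.

## Appendix: Proofs of Auxiliary Results

*Proof of Lemma 3.1.* (i) Let $\chi_t=e^{-\theta t}\psi_t$ and $\chi^*=\operatorname{ess\,sup}_t|\chi_t|$, and assume $\|\chi^*\|_{L^q}=1$. The Lebesgue integral has norm at most $1/\theta$.

Put $Q_t=e^{-\theta t}\int_0^t\psi\,dW$. The BDG inequality gives $\|Q_t\|_{L^q}\le C\theta^{-1/2}$ for each $t$. With $m=\int Q\cdot\chi\,dW$, Itô's formula and integration by parts give
$$|Q_t|^2=\int_0^te^{-2\theta(t-s)}\big(|\chi_s|^2ds+2\,dm_s\big)\le\frac{(\chi^*)^2}{2\theta}+4\sup_s|m_s|.$$
By the BDG, Hölder and Minkowski inequalities,
$$\big\|\sup_s|m_s|\big\|_{L^{q/2}}\le C\Big\|\Big(\int_0^T|Q_t|^2dt\Big)^{1/2}\Big\|_{L^q}\le C\theta^{-1/2}.$$
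Hence $\|\sup_t|Q_t|\|_{L^q}\le C\theta^{-1/4}$.

(ii) Split $\int_{[0,t]}(\gamma_s-\gamma_t)\,dS_s$ at $t-\theta^{-1/2}$. The earlier part is at most $2e^{-\sqrt\theta}S_t$. The later part is at most $S_t$ times the modulus of continuity of $\gamma$ at $\theta^{-1/2}$. ∎

*Proof of Lemma 3.3.* Constants may depend on $y$ here. Let $\bar X=\hat X+hV$ and $\Xi=1+\sup_t|V_t|+\|\sup_t|V_t|\|_{L^2}+\|\beta\|_\infty$. For $\psi\in\{b,\sigma,f\}$, put
$$\mathcal R^\psi_t=\psi(t,\bar X_t,\mathcal L(\bar X_t),\alpha^h_t)-\hat\psi_t-hD\psi[V,\beta]_t-\sum_j\mathbf 1_{E^j_h}(t)\Delta_j\psi_t.$$
By (A2), $|\mathcal R^b|+|\mathcal R^\sigma|\le Ch\Xi$ and $|\mathcal R^f|\le Ch\Xi(\Xi+|\hat X|+|\hat\alpha|)$. Off $\mathcal N_h$, the term $\mathcal R^\psi$ is the Taylor remainder in the direction $(V,\beta)$, which is $o(h)$ pointwise. The set $\mathcal N_h$ has measure $O(h)$. By dominated convergence, $\mathcal R^b$ and $\mathcal R^\sigma$ are $o(h)$ in $L^2(dt\times d\mathbb P)$, and $\mathcal R^f$ is $o(h)$ in $L^1(dt\times d\mathbb P)$.

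Recall (3.2) and $\Delta_j\sigma=0$. It follows that $\bar X$ solves (2.1) for $z^h$ up to an additive error whose supremum is $o(h)$ in $L^2$. The BDG and Gronwall inequalities give the first part of (3.3). In particular, $\Xi_h/h$ converges in $L^2$, which gives the second part. The estimate of $\mathcal R^f$, the bound (3.2) and the Taylor expansion of $g$ give (3.4).

Let $\mathfrak m$ be a bounded modulus of continuity for the derivatives in (A3). Off $\mathcal N_h$, and everywhere if $i\notin I_u$, the difference between $\phi^i(t,X^h_t,\mu^h_t,\alpha^h_t)$ and $\hat\phi^i_t+hD\phi^i[V,\beta]_t$ is at most
$$M\big(|X^h_t-\bar X_t|+\|X^h_t-\bar X_t\|_{L^2}\big)+Ch\,\mathbb E'\big[(\Xi+\Xi')\,\mathfrak m(h\Xi+h\Xi')\big].$$
This is $o(h)$ in $\|\cdot\|_\theta$. Since $\hat\phi^i\ge0$, we also have $\hat\phi^i+hD\phi^i[V,\beta]\ge h\Phi^i[y]$ for $h\le1$.

On $\mathcal N_h$, for $i\in I_u$, the positive part in (3.5) is at most $(hae^{\theta T}+M\Xi_h+M\|\Xi_h\|_{L^2}-\kappa)^+$. By (3.3), this is $o(h)$ in $L^2$. Together these bounds prove (3.5). ∎

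*Proof of Lemma 4.2.* For a random time $\varsigma$ in $[0,T]$ and $\varphi\in C(\bar U)$, define $\Lambda_\varsigma(\varphi)\in L^2$ by
$$\mathbb E[\vartheta\,\Lambda_\varsigma(\varphi)]=\lambda\big(\vartheta\mathbf 1_{[0,\varsigma]}\varphi(\hat\alpha)\big),\qquad\vartheta\in L^2(\mathcal F).$$
This is linear and positive in $\varphi$. As $C(\bar U)$ is separable, the Riesz theorem makes $\Lambda_\varsigma$ a random measure on $\bar U$, with $\Lambda_0=0$.

By positivity, $\Lambda_{\varsigma_1}\le\Lambda_{\varsigma_2}$ a.s. on $\{\varsigma_1\le\varsigma_2\}$. If $\varsigma$ is a stopping time, replacing $\vartheta$ by $\mathbb E[\vartheta\mid\mathcal F_\varsigma]$ does not change the optional projection. So $\Lambda_\varsigma$ is then $\mathcal F_\varsigma$-measurable.

Monotone limits along the rationals define $\Lambda_{t+}$ and $\Lambda_{t-}$, with $\Lambda_{0-}=0$ and $\Lambda_{T+}=\Lambda_T$. The process $\Lambda_{\cdot+}$ is adapted, increasing and càdlàg in total variation. Exhaust its jumps by stopping times $T_j$ with disjoint graphs. Define the measure $\Lambda$ as the sum of three parts:

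- the measure generated by the continuous part of $\Lambda_{\cdot+}$;
- the masses $\Lambda_{T_j}-\Lambda_{T_j-}$ at $T_j-$;
- the masses $\Lambda_{T_j+}-\Lambda_{T_j}$ at $T_j+$.

This measure is optional, and its total mass is $\Lambda_T(1)\in L^2$.

For every random time $\varsigma$, we have $\Lambda(\{\tau<\varsigma\}\times\cdot)=\Lambda_\varsigma$ a.s. On $\{\varsigma=T_j\}$ this follows from the comparison property above. Off these events it follows from $\Lambda_{\varsigma-}\le\Lambda_\varsigma\le\Lambda_{\varsigma+}$. Hence (4.3) holds for $\Psi=\vartheta\mathbf 1_{[\varsigma_1,\varsigma_2)}\varphi$.

Both sides of (4.3) are continuous for the norm $\big\|\sup_{t<T}\|\Psi_t\|_\infty\big\|_{L^2}$. It remains to show that these elementary processes span a dense subspace.

The range of a càdlàg path in $C(\bar U)$ is relatively compact, and hence equicontinuous. Take partitions of unity $(\varphi_j)$ on $\bar U$ with vanishing mesh, and points $u_j\in\operatorname{supp}\varphi_j$. By dominated convergence, $\sum_j\Psi_\cdot(u_j)\varphi_j$ converges to $\Psi$ in this norm.

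Finally, for a scalar càdlàg process $\psi$, let $\varsigma_0=0$ and let $\varsigma_j$ be its successive $\varepsilon$-oscillation times, capped at $T$. On $[0,T)$, the step process $\sum_{j<m}\psi_{\varsigma_j}\mathbf 1_{[\varsigma_j,\varsigma_{j+1})}$ differs from $\psi$ by at most $\varepsilon+\sup_t|\psi_t|\mathbf 1_{\{\varsigma_m<T\}}$. Letting $m\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
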